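# Approximate Separation Theorems for Inference over the Ergodic Phase-Incoherent Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ users who observe memoryless finite-alphabet sources and share a Gaussian multiple access channel with total received signal-to-noise ratio $P$. The phases are i.i.d. uniform and known only to the receiver. The receiver wants to learn an arbitrary target variable, and its success is measured by mutual information, or equivalently by logarithmic loss. We compare every joint source-channel code with separate coding, allowing a loss of $\varepsilon$ nats per channel use and a factor $F$ that is polylogarithmic in $K(1+P)/\varepsilon$.

For arbitrarily correlated sources, separation needs at most $F$ times the energy of each user, provided it may use more bandwidth. At unchanged powers it needs at most $F\min\{K,1+P\}$ times the bandwidth. An example shows that this factor is tight in the worst case, up to logarithms. For independent sources, $F$ times the bandwidth suffices at every power. The upper bounds hold for all gains and block lengths. Non-ergodic phases are not covered.

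## I. Introduction

Wireless transmitters seldom know the phases with which their signals arrive. This affects how a network should be organized. Over a general multiple access channel (MAC), joint source-channel coding can outperform separate coding [1]. Abi Abdallah, Knopp and Caire showed that phase uncertainty removes this advantage for lossless transmission.

**Theorem 1** ([2]). *Lossless transmission over a phase-incoherent MAC:* Let two users have received signal-to-noise ratios $P_1,P_2$ and no knowledge of the phases. Reliable transmission of $(U_1,U_2)$ requires
$$H(U_1|U_2)\le\log(1+P_1),\quad H(U_2|U_1)\le\log(1+P_2),\quad H(U_1,U_2)\le\log(1+P_1+P_2).$$
Separate coding succeeds when these inequalities are strict.

Saffar, Alian and Mitran [3] extended this theorem to cooperative, relay and interference networks under conditions on the gains, and conjectured that the conditions can be dropped. Related results concern fading relay channels [4] and time asynchronism [5]. In these works the receivers reproduce the sources themselves, and the converses bound the total information that crosses a cut.

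The large gains of joint coding arise when the receiver wants much less, such as a hidden variable [6] or a function of the sources [7]. These gains grow without bound with the number of users. They are therefore the main test of the principle behind [3], that phase incoherence makes joint coding unnecessary. A cut-set bound cannot settle the matter, since it does not say what the received information is about.

Earlier work treats particular schemes or other models. Lattice compute-and-forward attains at most $1/K$ degrees of freedom for almost all fixed gains [8]. Upper bounds for a modulo sum over a two-user erasure MAC appear in [9], and non-coherent computation schemes are designed in [10]. The separation theorems of [11] assume orthogonal links, or independent sources that are reconstructed individually.

We treat all sources, targets and codes together, under logarithmic loss [12] and ergodic phase fading. Up to polylogarithmic factors and a small additive loss, we prove the following.

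- For arbitrarily correlated sources, joint coding saves no energy when bandwidth is free. At fixed powers it saves at most a factor $\min\{K,1+P\}$ in bandwidth (Theorem 2).
- For independent sources, it saves no bandwidth at any power (Theorem 3).
- For some correlated sources, it does save the factor $\min\{K,1+P\}$, with no phase knowledge at the transmitters (Theorem 4).

The converses replace the channel by $K$ parallel channels of low rate that are almost "less noisy" than the original. We borrow the standard tensorization of that order (see [13]), the Gaussian behavior of projections of nearly orthogonal vectors [14], estimation from samples with known seeds [15], and the optimality conditions of rate-distortion theory [16]. The forms that we need are proved below.

Section II contains the model and a key lemma. Sections III and IV treat correlated and independent sources. Section V gives the example, and Section VI concludes.

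## II. Network Model and a Key Lemma

### A. Phase-Incoherent Multiple Access Channel (PI-MAC)

We absorb the gains into the inputs and write
$$Y_i=\sum_{k=1}^K e^{j\theta_{ki}}X_{ki}+Z_i,\qquad \mathbb E\sum_{i=1}^n|X_{ki}|^2\le nP_k .$$
The $Z_i$ are i.i.d. $\mathcal{CN}(0,1)$ and the $\theta_{ki}$ are i.i.d. uniform on $[0,2\pi)$. Noise, phases and sources are mutually independent. The receiver observes $\mathbf Y=(\mathbf Y_i)_{i\le n}$, where $\mathbf Y_i=(Y_i,\theta_{1i},\dots,\theta_{Ki})$.

We write $X_k$ for the codeword of user $k$ and $X(i)\in\mathbb C^K$ for the inputs at time $i$. Put $\mathbf P=(P_k)_k$, $P_{\mathcal A}=\sum_{k\in\mathcal A}P_k$ and $P=\sum_kP_k$. Logarithms are natural, and $h_b$ is the binary entropy function.

The sources and the *target* are i.i.d. copies of a finite-valued tuple $(U_1,\dots,U_K,W)$.

**Definition 1.** A *joint code* consists of maps $U_k^m\mapsto X_k\in\mathbb C^n$ that meet the power constraints. Let $\mathcal J(\kappa,\mathbf P)$ be the supremum of $I(W^m;\mathbf Y)/m$ over joint codes with $n\le\kappa m$.

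**Definition 2.** A *separate code* consists of maps $U_k^m\mapsto M_k$, where $M_k$ takes at most $e^{mR_k}$ values. Its rates must lie in $\kappa$ times the capacity region:
$$\sum_{k\in\mathcal A}R_k\le\kappa\log(1+P_{\mathcal A})\quad\text{for all }\mathcal A .$$
Let $\mathcal S(\kappa,\mathbf P)$ be the supremum of $I(W^m;M_1,\dots,M_K)/m$ over separate codes.

The corresponding logarithmic losses for the block $W^m$ are $H(W)-\mathcal J$ and $H(W)-\mathcal S$ per symbol.

### B. Preliminaries

Fix $\varepsilon\in(0,1)$ and put
$$N=2K(1+P)/\varepsilon,\qquad \Lambda=C_0\log N,\qquad F=2\Lambda^{110}.$$
The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line. The absolute constant $C_0$ is chosen last and is large. Thus $\Lambda$ exceeds any given constant, and $e^\Lambda$ exceeds any given power of $N$. We have not optimized exponents. We also use
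$$\rho=\Lambda^{-4},\quad\lambda=\Lambda^4,\quad\gamma=\Lambda^7,\quad\alpha=\gamma^{-2},\quad\delta=e^{-\Lambda^5},\quad\Gamma=\lceil e^{2\Lambda}\rceil,\quad r=\lceil\Lambda^2\rceil .$$

As in the key lemma of [3], averaging over the phases gives, for any random $x\in\mathbb C^K$,
$$I\Big(x;\sum_k e^{j\theta_k}x_k+\sigma Z\,\Big|\,\theta\Big)\le\log\big(1+\mathbb E\|x\|^2/\sigma^2\big).\tag{1}$$

**Lemma 1.** Each $X_{ki}$ can be replaced by a function of itself, of no larger modulus, with the following effects.

- $I(W^m;\mathbf Y)$ decreases by at most $n\varepsilon/2$.
- All inputs lie in a fixed set of at most $e^\Lambda$ points, each of modulus at most $N^3$.
- $X_k=0$ unless $P_k\ge N^{-14}$.

*Proof.* First set to zero all symbols of modulus above $N^3$. The expected fraction $a$ of affected times is at most $P/N^6$. The old output can be simulated from the new one, the set of affected times, and fresh uses of the channel with the old inputs at those times. By (1) and concavity, the loss per channel use is at most
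$$h_b(a)+a\log(1+P/a)\le2\sqrt a+\sqrt{aP}\le\varepsilon/4 .$$

Next round real and imaginary parts toward zero to multiples of $\eta=N^{-7}$, and silence the users with $P_k<\eta^2$. The noiseless output changes by at most $2nK\eta^2$ in mean square. For bounded random $u,u'\in\mathbb C^n$ independent of $Z\sim\mathcal{CN}(0,I)$,
$$|h(u+Z)-h(u'+Z)|\le2\sqrt{n\,\mathbb E\|u-u'\|^2}$$
(compare [17]). Indeed, along the segment $u_t$ from $u$ to $u'$, the entropy has derivative $2\,\mathbb E\,\mathrm{Re}\langle\mathbb E[Z|u_t+Z],u'-u\rangle$. Apply this bound given $\theta$, and again given $(\theta,W^m)$. The loss is at most $4\sqrt{2K}\,\eta n\le n\varepsilon/4$. ∎

From now on the inputs have this form. In particular $1+\|X(i)\|^2\le e^\Lambda/2$. Also $Ke^{-\Lambda}\le\min\{1,P_k\}$ for every user that is not silent.

### C. Two Auxiliary Channels

The *sampler* with parameter $\lambda'$ takes an input $t\in\mathbb C$ and draws a seed $\xi$ uniformly from $(0,1)$. It outputs $(\xi,t)$ if $\xi\le p(t):=\min\{1,\lambda'|t|^2\}$, and $(\xi,*)$ otherwise. We have $p\log(1/p)\le\Lambda p+e^{-\Lambda}$ for all $p$. So if $t$ takes at most $e^\Lambda$ values, the second component of the output has entropy at most
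$$3\Lambda\,\mathbb E\,p(t)+e^{-\Lambda}.\tag{2}$$

**Lemma 2.** Fix $c\in\mathbb C$. For each $\varphi:\mathbb C\to\mathbb C$ with $\varphi(c)=0$, there is a function $\hat\varphi$ of the sampler output, linear in $\varphi$, whose mean is $\varphi(t)$. If $\varphi$ is $G$-Lipschitz on the disc of radius $2|t-c|$ about $c$, its variance is at most $9G^2/\lambda'$. When $c=0$, it does not use the seed.

*Proof.* Put $b(t)=1\{\xi\le p(t)\}/p(t)$, with $b(0)=0$. For $t\ne0$ this has mean $1$ and variance at most $1/(\lambda'|t|^2)$. Define
$$\hat\varphi=\begin{cases}\varphi(t)b(t),&|t|\ge|c|/2,\\ \varphi(0)b(c/2)+(\varphi(t)-\varphi(0))b(t),&|t|<|c|/2.\end{cases}$$
If $t$ is not revealed, both lines equal $\varphi(0)b(c/2)$. So $\hat\varphi$ is a function of the output, and it is unbiased. In the first case $|t-c|\le3|t|$. In the second, $0$ lies in the disc, and the two terms have standard deviations at most $2G/\sqrt{\lambda'}$ and $G/\sqrt{\lambda'}$. ∎

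The *hiding channel* takes an input $x\in\mathbb C^K$. It draws $\Gamma$ independent $\mathcal{CN}(0,I_K)$ vectors, adds $\gamma x$ to a uniformly chosen one, and outputs the list $\mathsf G$. Thus $\mathsf G$ is a degraded version of $\gamma x+\mathcal{CN}(0,I_K)$.

Let $Q$ be the law of $\mathsf G$ when $x=0$, and let $\mathcal L_x$ be its likelihood ratio against $Q$ under input $x$. A Gaussian integral gives
$$\mathbb E_Q[\mathcal L_x\mathcal L_{x'}]=1+\Gamma^{-1}\big(e^{2\gamma^2\mathrm{Re}\langle x,x'\rangle}-1\big).\tag{3}$$
Write $D(\mathsf G|O)=\mathbb E\,D(P_{\mathsf G|O}\|Q)$, using a product reference for several outputs. Then
$$D(\mathsf G|A,O)=D(\mathsf G|O)+I(A;\mathsf G|O),\qquad D(\mathsf G,\mathsf G'|O)=D(\mathsf G|O)+D(\mathsf G'|\mathsf G,O).\tag{4}$$

### D. Key Lemma

Given $\sigma^2$, call $x\in\mathbb C^K$ *regular* if
$$\big|\,\|x\|^2+\sigma^2-1\big|\le\rho\quad\text{and}\quad\max_k|x_k|\le\rho .$$

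**Lemma 3.** Let $(A,O,x)$ have any joint law with $\|x\|^2\le e^{2\Lambda}$. Let $\sigma^2\in[e^{-\Lambda},1]$, $\lambda'\ge\lambda$ and $c\in\mathbb C^K$ be functions of $O$. With fresh randomness, generate:

- $\mathbf Y=(Y,\theta)$, where $Y=\sum_ke^{j\theta_k}x_k+\sigma Z$;
- the outputs $\mathsf S$ of $K$ independent samplers with parameter $\lambda'$ and inputs $x_k+c_k$;
- the output $\mathsf G$ of the hiding channel with input $x$.

Then
$$I(A;\mathbf Y|O)\le C\big[I(A;\mathsf S|O)+D(\mathsf G|A,O)+\Lambda\Pr(x\text{ not regular})+e^{-\Lambda}\big].$$
If $c=0$, the seeds may be omitted from $\mathsf S$.

*Proof.* Say that $x$ and $x'$ *overlap* if $|\langle x,x'\rangle|>\rho$. Call a law on regular vectors *diffuse* if almost every $x$ overlaps a set of measure at most $2\delta$.

*Step 1: Reduction to diffuse laws.* Let $\nu$ be the law of $x$ given $(A,O)$. Call a regular $x$ *exposed* if the regular vectors that overlap it have $\nu$-measure above $\delta$. With $t=\gamma\rho/\sqrt8$, put
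$$f(z)=\frac14\sum_{s=0}^3\int_{x'\text{ regular}}\exp\big(2t\,\mathrm{Re}(j^s\langle z,x'\rangle)-t^2\|x'\|^2\big)\,d\nu(x').$$
Let $\mathcal E$ be the event that some vector in $\mathsf G$ has $f\ge\Gamma e^{2\Lambda}$. The mean of $f$ under pure noise is at most $1$, so $Q(\mathcal E)\le e^{-2\Lambda}$.

If $x$ is exposed, the pairs $(s,x')$ with $\mathrm{Re}(j^s\langle x,x'\rangle)>\rho/\sqrt2$ have mass at least $\delta/4$. Apply Jensen's inequality on this set. It shows that $\log f(\gamma x+\text{noise})$ is at least $\log(\delta/4)+\gamma^2\rho^2/4$ plus a centered Gaussian variable. Since $\gamma^2\rho^2=\Lambda^6$, the event $\mathcal E$ then has probability at least $1/2$. The Donsker–Varadhan inequality with test function $\Lambda1_{\mathcal E}$ gives
$$\Lambda\Pr(x\text{ exposed})\le2D(\mathsf G|A,O)+2e^{-\Lambda}.\tag{5}$$

Put $B=1$ if $x$ is irregular or exposed, or if such vectors have $\nu$-measure above $1/2$. Otherwise put $B=0$. Then $b=\Pr(B=1)$ is at most $2\Pr(x\text{ irregular or exposed})$. Given $(A,O,B=0)$, the law of $x$ is diffuse. By (1) and the chain rule,
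$$I(A;\mathbf Y|O)\le h_b(b)+4\Lambda b+(1-b)I(A;\mathbf Y|O,B=0),$$
$$(1-b)I(A;\mathsf S|O,B=0)\le I(A;\mathsf S|O)+h_b(b).$$
Also $h_b(b)\le2\Lambda b+e^{-\Lambda}$. In view of (5), it remains to prove
$$I(A;\mathbf Y)\le C\,I(A;\mathsf S)+Ce^{-\Lambda}\tag{6}$$
when $O$ is constant and every conditional law $\nu_A$ of $x$ is diffuse. Let $\bar\nu=\mathbb E\,\nu_A$.

*Step 2: The output density.* Regard $u=\sum_ke^{j\theta_k}x_k$, $y$ and $\omega$ as vectors in $\mathbb R^2$, and extend the dot product bilinearly to $\zeta\in\mathbb C^2$. Define the following functions of $\theta$:
$$\Phi_x(\zeta)=\exp\big(2\zeta\cdot u-(1-\sigma^2)\zeta\cdot\zeta\big),\qquad\Phi_\nu=\int\Phi_x\,d\nu .$$
Under input law $\nu$ we have $\mathbb E[e^{2\zeta\cdot Y}|\theta]=e^{\zeta\cdot\zeta}\Phi_\nu(\zeta)$. Let $q(y)=e^{-|y|^2}/\pi$. Fourier inversion of $z\mapsto e^{2y\cdot z}p_\nu(z|\theta)$ at $z=y$ yields
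$$\ell_\nu(y):=\frac{p_\nu(y|\theta)}{q(y)}=\int\Phi_\nu(y+j\omega)\,q(\omega)\,d\omega .$$
Write $\ell_\nu=\ell_\nu^{\rm lo}+\ell_\nu^{\rm hi}$, splitting the integral at $|\omega|=\Lambda$. In Steps 3–5 we fix $|y|\le6\sqrt\Lambda$, take $\nu$ diffuse, and write $\|\cdot\|_p$ for the norm of $L^p(\theta)$.

*Step 3: High frequencies.* Let $|\omega|>\Lambda$. Then
$$e^{-2|\omega|^2}\|\Phi_\nu(y+j\omega)\|_2^2\le e^{-2\sigma^2|\omega|^2}\iint\big|\mathbb E_\theta\,e^{2y\cdot(u+u')+2j\omega\cdot(u-u')}\big|\,d\nu\,d\nu .$$
The expectation factors over users. In factor $k$, the real exponential has mean at most $e^{|y|^2|x_k+x_k'|^2}$, and it is everywhere at least half of its mean. With $d=x-x'$ and the Bessel function $J_0$, the modulus of that factor is therefore at most
$$e^{|y|^2|x_k+x'_k|^2}\cdot\tfrac12\big(1+|J_0(2|\omega||d_k|)|\big)\le e^{|y|^2|x_k+x'_k|^2-c_0\Lambda^2|d_k|^2}.$$
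Here we used $|J_0(s)|\le1-c_0\min\{1,s^2\}$ and $\Lambda|d_k|\le1$.

Pairs that do not overlap have $\|d\|^2\ge2(1-\sigma^2)-4\rho$. The other pairs have measure at most $2\delta$. Hence the first display of this step is at most $e^{C\Lambda-c_0\Lambda^2-\sigma^2|\omega|^2}$. Minkowski's inequality and $\sigma^2\ge e^{-\Lambda}$ give
$$\|\ell_\nu^{\rm hi}\|_2\le e^{-2\Lambda}.\tag{7}$$

*Step 4: Moments.* Take $s\le4\Lambda$ regular vectors $x^1,\dots,x^s$, and points with $|\zeta_a|\le100\Lambda$. We claim that
$$\Big|\mathbb E_\theta\prod_a\Phi_{x^a}(\zeta_a)\Big|\le\begin{cases}C&\text{if no two of the vectors overlap},\\ e^{C\Lambda^4}&\text{always}.\end{cases}\tag{8}$$
The variables $v_k=2\sum_a\zeta_a\cdot(e^{j\theta_k}x_k^a)$ are independent and symmetric. They satisfy $\|v_k\|_\infty\le C\Lambda^{-2}$ and $\sum_k\|v_k\|_\infty^2\le C\Lambda^4$. Hence
$$\sum_k\log\mathbb E e^{v_k}=\tfrac12\sum_k\mathbb Ev_k^2+O(1),$$
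which gives the second bound. Without overlaps,
$$\tfrac12\sum_k\mathbb Ev_k^2=\sum_a(\zeta_a\cdot\zeta_a)\|x^a\|^2+O(s^2\Lambda^2\rho)=(1-\sigma^2)\sum_a\zeta_a\cdot\zeta_a+O(1),$$
which gives the first.

Take $p=2\lceil\Lambda\rceil$. Expanding the $p$th power and using (8),
$$\|\Phi_\nu(\zeta)\|_p^p\le C+p^2\delta e^{C\Lambda^4}\le2^p\qquad(|\zeta|\le100\Lambda).$$
Since $\Phi_\nu(0)=1$, the Schwarz lemma for $L^p$-valued analytic functions gives $\|\Phi_\nu(\zeta)-1\|_p\le3/50$ for $|\zeta|\le2\Lambda$. So $\|\ell^{\rm lo}_\nu-1\|_p\le1/16$. This bound and (7) pass to the mixture $\bar\nu$ by convexity. Markov's inequality then gives
$$\Pr{}_\theta\big(\ell_{\bar\nu}(y)<1/2\big)\le Ce^{-2\Lambda}.\tag{9}$$

*Step 5: Estimating low frequencies from the samples.* Fix $|\zeta|\le2\Lambda$ and put $m_k=\exp(2\zeta\cdot(e^{j\theta_k}x_k))$. Apply Lemma 2 to $m_k-1$ for each $\theta_k$. We obtain an estimate $m_k+n_k(\theta_k,\xi_k)$ with $\mathbb E_\xi n_k=0$.

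The relevant Lipschitz constant is $O(\Lambda)$. For the average over $\theta_k$ it is $O(\Lambda^2|x_k|)$, because that average has zero gradient at $x_k=0$. Thus
$$\|n_k\|_{L^2(\theta,\xi)}\le C/\Lambda,\qquad\|\mathbb E_\theta n_k\|_{L^2(\xi)}\le C|x_k|.\tag{10}$$
The product $\hat\Phi=e^{-(1-\sigma^2)\zeta\cdot\zeta}\prod_k(m_k+n_k)$ is a function of $(\mathsf S,\theta)$, and its mean over the seeds is $\Phi_x(\zeta)$.

Let $\mathcal B_x:L^2(\xi)\to L^2(\theta)$ be the operator with kernel $\hat\Phi$. Up to a scalar, $\mathcal B_x^*\mathcal B_{x'}$ is a tensor product over users. Split $L^2(\xi_k)$ into the constants and their orthogonal complement. By (10) and $|m_k-1|\le C\Lambda|x_k|$, factor $k$ is a block matrix with:

- corner entry $\langle m_k,m_k'\rangle$, of modulus at least $3/4$;
- off-diagonal blocks of norm $O(|x_k|+|x_k'|)$;
- a last block of norm at most $1/2$.

Its norm is therefore at most $|\langle m_k,m'_k\rangle|\exp(C|x_k|^2+C|x'_k|^2)$. Multiplying over $k$ gives
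$$\|\mathcal B_x^*\mathcal B_{x'}\|\le C\,|\langle\Phi_x(\zeta),\Phi_{x'}(\zeta)\rangle| .$$
By the Schur test and (8) with $s=2$,
$$\Big\|\int\mathcal B_x\mathcal B_x^*\,d\nu\Big\|\le\operatorname*{ess\,sup}_x\int\|\mathcal B_x^*\mathcal B_{x'}\|\,d\nu(x')\le C .$$

So for every unit vector $g\in L^2(\theta)$, the statistic $\langle g,\hat\Phi\rangle$ of $\mathsf S$ has second moment at most $C$. This holds under each $\nu_A$, and hence under $\bar\nu$. For any two laws, Cauchy–Schwarz gives
$$\Big|\int f\,d(\mu-\mu')\Big|^2\le2D(\mu\|\mu')\int|f|^2\,d(\mu+\mu').$$
Taking the supremum over $g$, we find $\|\Phi_{\nu_A}(\zeta)-\Phi_{\bar\nu}(\zeta)\|_2^2\le C\,D(P_{\mathsf S|A}\|P_{\mathsf S})$. Together with (7), this gives
$$\mathbb E_A\|\ell_{\nu_A}(y)-\ell_{\bar\nu}(y)\|_2^2\le C\,I(A;\mathsf S)+Ce^{-4\Lambda}.\tag{11}$$

*Step 6: Integration.* We have
$$I(A;\mathbf Y)=\mathbb E_\theta\int q\;\mathbb E_A\big[\ell_{\nu_A}\log(\ell_{\nu_A}/\ell_{\bar\nu})\big]\,dy .$$
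First let $|y|\le6\sqrt\Lambda$. Where $\ell_{\bar\nu}\ge1/2$, the inner expectation is at most $2\mathbb E_A(\ell_{\nu_A}-\ell_{\bar\nu})^2$, and (11) applies. Elsewhere it is at most $C\Lambda$, because $\ell_{\nu_A}\le e^{37\Lambda}$, and (9) applies.

For $|y|>6\sqrt\Lambda$, the integrand is at most $p_{\bar\nu}\log(1/(\sigma^2p_{\bar\nu}))\le\sqrt{p_{\bar\nu}}/\sigma$. For $a\in\mathbb R^2$ we have $\mathbb Ee^{2a\cdot Y}\le e^{2|a|^2}$, so $\mathbb Ee^{|Y|^2/8}\le C$. By Cauchy–Schwarz, this region contributes at most $Ce^{-9\Lambda/4}/\sigma\le Ce^{-\Lambda}$. This proves (6). ∎

## III. Arbitrarily Correlated Sources

**Theorem 2.** *Approximate separation for correlated sources:* On the ergodic PI-MAC, for all finite-valued $(U_1,\dots,U_K,W)$, all $\kappa$ and $\mathbf P$, and all $\varepsilon\in(0,1)$,
$$\mathcal J(\kappa,\mathbf P)\le\mathcal S\big(F\min\{K,1+P\}\,\kappa,\ \mathbf P\big)+\kappa\varepsilon,\tag{12}$$
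$$\mathcal J(\kappa,\mathbf P)\le\mathcal S\big(F(1+P)\kappa,\ \mathbf P/(1+P)\big)+\kappa\varepsilon.\tag{13}$$

In (13), user $k$ spends energy $F\kappa P_k$ per source symbol, compared with $\kappa P_k$ for the joint code.

### A. Converse

We first show that a few samples bring any input law into the range of Lemma 3. A *sample of* $X\in\mathbb C^K$ is the output of $K$ independent samplers with parameter $\lambda$, one for each coordinate.

**Lemma 4.** Let $X$ be finite-valued with $1+\|X\|^2\le e^\Lambda$. There is a randomized function $J$ of $C\Lambda^{100}$ samples of $X$ that determines $c\in\mathbb C^K$ and $w\in[1,e^\Lambda]$ with the following property. For $x=(X-c)/\sqrt w$ and $\sigma^2=1/w$,
$$\|x\|^2\le e^{2\Lambda},\qquad\Pr(x\text{ not regular})\le e^{-\Lambda^2},\qquad D(\mathsf G|J)\le e^{-\Lambda}.$$

*Proof.* Start with $c=0$ and $w=e^\Lambda$. In each round, let $\mu$ be the law of $X$ given the list of centers visited so far. Draw $\lceil e^{\Lambda^{15}}\rceil$ independent points $X'$ from $\mu$. The *directions* $d$ of the round are:

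- the zero vector;
- the coordinate vectors multiplied by $\pm1$ or $\pm j$;
- those vectors $x'=(X'-c)/\sqrt w$ that have norm at most $1$.

From fresh samples, estimate $1+\|X-c'\|^2$ for every $c'=c+\alpha\sqrt w\,d$. If some estimate is at most $(1-2\alpha^2)w$, move to such a $c'$ and multiply $w$ by $1-\alpha^2$. Stop if there is none, or if $w$ would fall below $1$.

Let $J$ be the final list of centers. It does not include the samples themselves. There are at most $2\Lambda^{29}$ rounds and each move has length at most $e^{\Lambda/2}$, so $\|x\|^2\le e^{2\Lambda}$.

Suppose that $1+\|X-c\|^2\le w$ at the start of a round. Lemma 2, applied to $|t-c_k'|^2$, gives an unbiased estimate from one sample with variance at most $144\|X-c'\|^2/\lambda\le w^2$. Take the median of $C\Lambda^{15}$ averages, each of $\lceil4\alpha^{-4}\rceil$ samples. Its error is at most $\alpha^2w$, except with probability $e^{-3\Lambda^{15}}$. The same samples serve all directions, so $C\Lambda^{100}$ samples suffice in total.

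When all estimates are this accurate, the inequality $1+\|X-c\|^2\le w$ is preserved. At the stopping round, every direction then satisfies
$$\sigma^2+\|x-\alpha d\|^2\ge1-3\alpha^2,\quad\text{and hence}\quad\mathrm{Re}\langle x,d\rangle\le2\alpha.\tag{14}$$
The zero and coordinate directions show that $x$ is regular.

Call $X$ *crowded* in a round if the set of $X'$ with $\|x'\|\le1$ and $\mathrm{Re}\langle x,x'\rangle>2\alpha$ has $\mu$-measure above $\delta'=e^{-\Lambda^{15}/2}$. The drawn points miss such a set with probability at most $\exp(-e^{\Lambda^{15}/2})$. Let $\Omega$ be the event that all estimates are accurate and $X$ is not crowded at the stopping round. By (14), $\Pr(\Omega)\ge1-e^{-\Lambda^2}$.

Fix the list of centers at some round, and let $\pi$ be the conditional probability of stopping in that round with $\Omega$. Given this event, the law of $X$ is at most $\mu/\pi$. Bounding divergence by $\chi^2$ and using (3), the conditional divergence of $\mathsf G$ is at most
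$$\Gamma^{-1}\big(e^4+e^{2\gamma^2}\delta'/\pi\big).$$
Multiply by $\pi$, average over lists and sum over rounds. The total is at most $C/\Gamma$. Outside $\Omega$, the divergence is at most $\gamma^2e^{2\Lambda}$. Convexity completes the proof. ∎

**Lemma 5.** *Converse:* For every joint code there are descriptions $T_k$, each generated from $X_k$ with private randomness, such that $T=(T_1,\dots,T_K)$ satisfies
$$I(W^m;\mathbf Y)\le I(W^m;T)+n\varepsilon,\qquad I(X_k;T_k)\le n\Lambda^{110}\min\{1,P_k\}.$$

*Proof.* Consider one channel use, with input $X$ and output $\mathbf Y_i$. Let $\mathsf T$ consist of $\lceil\Lambda^{101}\rceil$ samples of $X$ and the vector $\gamma X+\mathcal{CN}(0,I_K)$. This channel acts separately on the users and does not depend on the input law.

Take any joint law of $(A,X)$. From $\mathsf T$ we can generate the variable $J$ of Lemma 4. An unused sample of $X$ is the variable $\mathsf S$ of Lemma 3, with $\lambda'=\lambda w$ and offset $c/\sqrt w$. Since $w\ge1$, we can also generate $\mathsf G$. Lemmas 3 and 4 and (4) give
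$$I(A;\mathbf Y_i)\le I(A;J)+I(A;\mathbf Y_i|J)\le C\,I(A;\mathsf T)+Ce^{-\Lambda}.$$
This holds for every input law, so it also holds conditionally.

Repetition removes the constant. For any side information $O$, let $\psi_t=I(A;\mathsf T^t|O)$, where $\mathsf T^t$ denotes $t$ conditionally independent copies of $\mathsf T$. Conditioning on $(O,\mathsf T^t)$ gives
$$I(A;\mathbf Y_i|O)-\psi_t\le C(\psi_{t+1}-\psi_t)+Ce^{-\Lambda}.\tag{15}$$
The gap $g_t=I(A;\mathbf Y_i|O)-\psi_t-Ce^{-\Lambda}$ thus satisfies $g_{t+1}\le(1-1/C)g_t$. By (1), $g_0\le4\Lambda$. Hence
$$I(A;\mathbf Y_i|O)\le\psi_r+Ce^{-\Lambda}.\tag{16}$$

Now replace $\mathbf Y_1,\dots,\mathbf Y_n$ one at a time by $r$ copies of $\mathsf T$. At each step apply (16) with $A=W^m$ and with $O$ the observations at all other times. The total loss is at most $Cne^{-\Lambda}\le n\varepsilon/2$, in addition to that of Lemma 1.

By (2), each sample carries on average at most $C\Lambda^5\min\{1,P_k\}$ nats about user $k$. Each Gaussian observation carries on average at most $\log(1+\gamma^2P_k)$. Summing gives the rate bound. ∎

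### B. Achievability

*Source coding:* Treat blocks of $m$ source symbols as single symbols. Quantize each $T_k$ finely enough that $I(W^m;T)$ is almost unchanged. The Berger–Tung inner bound without binning (see [18, Ch. 12]) shows that any rates $R_k>I(U_k^m;T_k)/m$ attain every bounded distortion attainable from $T$.

Let the reconstruction be the posterior of $W^m$ given $T$, mixed slightly with the uniform law so that its logarithmic loss is bounded. The indices then convey arbitrarily close to $I(W^m;T)/m$ nats per source symbol. By Lemma 5 and data processing, we may take
$$R_k=\tfrac43\kappa\Lambda^{110}\min\{1,P_k\}.$$

*Channel coding:* We have $\min\{1,t\}\le\frac32\log(1+t)$ for $t\ge0$. The sum $\sum_{k\in\mathcal A}\min\{1,P_k\}$ is bounded by each of
$$\min\{K,1+P\}\min\{1,P_{\mathcal A}\}\qquad\text{and}\qquad(1+P)\min\Big\{1,\frac{P_{\mathcal A}}{1+P}\Big\}.$$
So these rates are admissible in both (12) and (13). This proves Theorem 2. ∎

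## IV. Independent Sources

**Theorem 3.** *Approximate separation for independent sources:* In the setting of Theorem 2, suppose that $U_1,\dots,U_K$ are mutually independent. The target $W$ may depend on them arbitrarily. Then
$$\mathcal J(\kappa,\mathbf P)\le\mathcal S(F\kappa,\mathbf P)+\kappa\varepsilon .$$

At high power, the descriptions of Section III are too fine. Here the users refine their descriptions only until their combined residual acts as noise.

### A. Converse

**Lemma 6.** Let $X\in\mathbb C^n$ be finite-valued, and let $d(x,v)=\sum_i\beta_i|x_i-v_i|^2$ with all $\beta_i>0$. There is a finite-valued $V\in\mathbb C^n$ with $\mathbb E[X|V]=V$ such that
$$I(X;V)+\mathbb E\,d(X,V)\le\mathbb E\,d(X,\mathbb EX),$$
$$\mathbb E\big[e^{2\mathrm{Re}\langle a,X-V\rangle}\,\big|\,V\big]\le e^{\sum_i|a_i|^2/\beta_i}\quad\text{for all }a\in\mathbb C^n .$$

*Proof.* For a law $\pi$ on the convex hull of the support of $X$, put $Z(x)=\int e^{-d(x,v)}d\pi(v)$. By compactness and Carathéodory's theorem, some finitely supported $\pi$ maximizes $\mathbb E\log Z(X)$.

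Optimality gives $\mathbb E[e^{-d(X,y)}/Z(X)]\le1$ on the hull, with equality on the support of $\pi$. By projection onto the hull, the inequality holds for every $y$. Take $\Pr(V=v|X=x)=\pi(v)e^{-d(x,v)}/Z(x)$.

Then $I(X;V)+\mathbb Ed(X,V)=-\mathbb E\log Z(X)$. Comparison with the point mass at $\mathbb EX$ gives the first bound. Also $\mathbb E[e^{d(X,v)-d(X,y)}|V=v]\le1$, and the choice $y_i=v_i+a_i/\beta_i$ gives the second. Its first-order term in $a$ shows that $\mathbb E[X|V]=V$. ∎

**Lemma 7.** *Converse:* If the codewords $X_k$ are independent, the descriptions in Lemma 5 can instead be chosen so that $I(W^m;\mathbf Y)\le I(W^m;T)+n\varepsilon$ and
$$\sum_{k\in\mathcal A}I(X_k;T_k)\le n\Lambda^{37}\min\{1,P_{\mathcal A}\}\quad\text{for all }\mathcal A .$$

*Proof.* *Step 1: Construction.* Put $L=\Lambda^{31}$. Each user keeps a finite-valued description $V_k$, initially empty. Each time $i$ has a level $w_i$, initially $e^\Lambda$. At any stage, write
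$$v_i=1+\sum_k\mathbb E\big|X_{ki}-\mathbb E[X_{ki}|V_k]\big|^2 .$$
To *refine*, each user applies Lemma 6 with $\beta_i=L/w_i$ to the law of $X_k$ given its current description, and appends the result. As long as some $i$ has $v_i\le w_i/(1+\alpha^2)$, *visit* such an $i$ as follows.

1. Divide $w_i$ by $1+\alpha^2$, and refine.
2. Each user appends $r$ sampler outputs, with parameter $\lambda$ and without seeds, for the input $x_k(i)=(X_{ki}-\mathbb E[X_{ki}|V_k])/\sqrt{w_i}$.
3. Refine again.

The $v_i$ never increase, and $1\le v_i\le w_i$. So every $i$ is visited at least once and at most $2\Lambda^{29}$ times. The schedule depends only on the input laws. Hence the pairs $(X_k,V_k)$ remain independent.

Let $V$ collect the final descriptions. From now on, $x(i)$ is the vector sampled at the last visit to $i$. Let $T_k$ consist of $V_k$ and, for each $i$, of $r$ independent observations $\gamma x_k(i)+\mathcal{CN}(0,1)$. From $T$ we can generate a tuple $\mathsf G_i$ of $r$ hiding-channel outputs with input $x(i)$.

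*Step 2: Rates.* Fix $\mathcal A$, omitting silent users. Put $\pi_i=\min\{1,\sum_{k\in\mathcal A}\mathbb E|X_{ki}|^2\}$, so that $\sum_i\pi_i\le n\min\{1,P_{\mathcal A}\}$. Consider the potential
$$\sum_{k\in\mathcal A}\Big[I(X_k;V_k)+\sum_i\frac L{w_i}\,\mathbb E\big|X_{ki}-\mathbb E[X_{ki}|V_k]\big|^2\Big].$$
It is initially at most $L\sum_i\pi_i$, and refining does not increase it. Lowering $w_i$ adds at most $L\alpha^2\pi_i$. By (2), sampling adds at most $r(3\Lambda\lambda\pi_i+\min\{1,P_{\mathcal A}\})$. The Gaussian observations carry at most $r\gamma^2\sum_i\pi_i$ further nats. The total is at most $C\Lambda^{36}n\min\{1,P_{\mathcal A}\}$.

*Step 3: Concentration.* Put $e(i)=\mathbb E[x(i)|V]$. The stopping rule gives
$$1-\alpha^2\le\mathbb E\|x(i)\|^2+1/w_i\le1,\qquad\mathbb E\|e(i)\|^2\le\alpha^2 .$$
Let $z$ be either $x(i)$ or $e(i)$. Its coordinates are independent. By Lemma 6 and Jensen's inequality, $\mathbb Ee^{2\mathrm{Re}(\bar az_k)}\le e^{|a|^2/L}$. Averaging over $a\sim\mathcal{CN}(0,L/2)$ gives $\mathbb Ee^{L|z_k|^2/2}\le2$.

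Let $|s|\le\Lambda^{29}$ and $u=s|z_k|^2$. Use $e^u\le1+u+u^2$ when $|z_k|^2\le16\Lambda/L$, and $e^u\le1+u+e^{|u|}$ otherwise. This yields
$$\log\mathbb Ee^{s\|z\|^2}\le\big(s+16s^2\Lambda^{-30}\big)\mathbb E\|z\|^2+2Ke^{-4\Lambda}.$$
Take $s=\pm\Lambda^6$, and bound $\max_k|x_k(i)|$ by a union bound. With $\sigma^2=1/w_i$, it follows that $x(i)$ is regular except with probability $e^{-2\Lambda}$. Taking $s=4$ for $x(i)$ and $s=2\gamma^4$ for $e(i)$, Cauchy–Schwarz gives
$$\mathbb Ee^{b_i}\le C,\qquad\text{where }b_i=2\|x(i)\|^2+\gamma^4\|e(i)\|^2.\tag{17}$$

*Step 4: The hiding channels look like noise.* Let $x'$ be a conditionally independent copy of $(x(i))_i$ given $V$. Put $s_i=2\gamma^2\mathrm{Re}\langle x(i),x'(i)\rangle$. Jensen's inequality and (3) give
$$D(\mathsf G_1,\dots,\mathsf G_n|V)\le\mathbb E\log\mathbb E_{x'}\prod_i(1+e^{s_i}/\Gamma)^r .$$
The last operation in the construction was a refinement, and $r\gamma^4\le L$. So for integers $0\le t_i\le r$, Lemma 6 gives
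$$\mathbb E_{x'}e^{\sum_it_is_i}\le\prod_i\exp\Big(2t_i\gamma^2\|x(i)\|\,\|e(i)\|+t_i^2\gamma^4\|x(i)\|^2/L\Big)\le\prod_ie^{t_ib_i}.$$
Expand the product, apply this bound to each term, and sum again. By (17),
$$D(\mathsf G_1,\dots,\mathsf G_n|V)\le\frac r\Gamma\sum_i\mathbb Ee^{b_i}\le ne^{-\Lambda}.\tag{18}$$

*Step 5: Replacing the outputs.* Number the times in the order of their last visits. Let $V^{(i)}$ denote the descriptions just before the last sampling of $i$, and put $V^{(n+1)}=V$. Fix $i$, and let
$$A=(W^m,\mathsf G_{<i}),\qquad O=(V^{(i)},\mathbf Y_{>i}).$$
Given $O$, the output $\mathbf Y_i$ is equivalent to the output in Lemma 3 with input $x(i)$.

Let $\mathsf S^t$ and $\mathsf G^t$ be the first $t$ sampler and hiding-channel outputs for this input. Put
$$\psi_t=I(A;\mathsf S^t|O)+D(\mathsf G^t|A,O,\mathsf S^t).$$
By (4) and the chain rule,
$$I(A;\mathbf Y_i|O)\le\psi_t+I(A,\mathsf G^t;\mathbf Y_i|O,\mathsf S^t),$$
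$$\psi_{t+1}-\psi_t\ge I(A,\mathsf G^t;\mathsf S'|O,\mathsf S^t)+D(\mathsf G'|A,\mathsf G^t,O,\mathsf S^t),$$
where $\mathsf S'$ and $\mathsf G'$ are the next copies. Lemma 3 now gives (15) for this sequence, and hence (16).

Define
$$\Psi_i=I(W^m;V^{(i)},\mathbf Y_{\ge i})+D(\mathsf G_{<i}|W^m,V^{(i)},\mathbf Y_{\ge i}).$$
Then
$$\begin{aligned}\Psi_i&=D(\mathsf G_{<i}|W^m)+I(A;O)+I(A;\mathbf Y_i|O)\\&\overset{(a)}{\le}D(\mathsf G_{<i}|W^m)+I(A;O,\mathsf S^r)+D(\mathsf G_i|A,O,\mathsf S^r)+Ce^{-\Lambda}\\&\overset{(b)}{\le}\Psi_{i+1}+Ce^{-\Lambda}.\end{aligned}$$
Here (a) is (16), and (b) holds because $V^{(i+1)}$ contains $(V^{(i)},\mathsf S^r)$.

Finally, $I(W^m;\mathbf Y)\le\Psi_1$. By (4) and (18),
$$\Psi_{n+1}=I(W^m;V,\mathsf G_{\le n})+D(\mathsf G_{\le n}|V)\le I(W^m;T)+ne^{-\Lambda}.$$
Adding the loss from Lemma 1 completes the proof. ∎

### B. Achievability

Apply the source coding of Section III-B to these descriptions, with $R_k=\frac43I(X_k;T_k)/m$. Lemma 7 gives $\sum_{k\in\mathcal A}R_k\le F\kappa\log(1+P_{\mathcal A})$ for every $\mathcal A$. This proves Theorem 3. ∎

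## V. Correlated Sources for Which Separation Fails

Let $S,N_1,\dots,N_K$ be uniform signs and let $B$ be a uniform bit. Let $E_1,\dots,E_K$ be signs with $\Pr(E_k=-1)=1/K$. All of these are independent. Put
$$U_k=\begin{cases}SE_k,&B=1,\\N_k,&B=0,\end{cases}\qquad W=B\cdot(E_1,\dots,E_K).$$
Half of the time the users nearly agree, and the receiver wants to know who dissents. No single user can tell when this happens.

**Theorem 4.** *A nearly linear gain without phase knowledge:* For these sources, $P_1=\dots=P_K=1$ and all sufficiently large $K$,
$$\mathcal J(\lceil60\log K\rceil,\mathbf P)\ge\tfrac16\log K,\qquad\mathcal S(\kappa,\mathbf P)\le2\log2+\frac{C\kappa\log K\,\log(1+P)}{K}.$$
Hence separation needs $\Omega(K/\log^2K)$ times the bandwidth to convey even $\frac17\log K$ nats per symbol.

### A. Converse

Given $(S^m,B^m)$, the pairs $(E_k^m,M_k)$ are independent. So
$$I(W^m;M_1,\dots,M_K)\le2m\log2+\sum_kI(E_k^m;M_k|S^m,B^m).$$
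Fix a user and drop its index. Let $O_t$ consist of $(B_s)_{s\ne t}$ and of those $U_s$, $s\ne t$, for which $B_s=1$. Put $\eta=h_b(1/K)/\log2$. Then
$$\begin{aligned}I(E^m;M|S^m,B^m)&\overset{(a)}{\le}\sum_tI\big(E_t;M\,\big|\,S^m,B^m,(E_s)_{s\ne t}\big)\\&=\tfrac12\sum_tI(U_t;M,O_t|S_t,B_t=1)\\&\overset{(b)}{\le}\tfrac\eta2\sum_tI(U_t;M|O_t).\end{aligned}$$
Step (a) uses the independence of the $E_t$. For (b), note that when $B_t=1$, the sign $S_t$ is the output of a binary symmetric channel with uniform input $U_t$. The convex function in Mrs. Gerber's lemma [19] lies below its chord. Therefore $I(S_t;M,O_t|B_t=1)\ge(1-\eta)I(U_t;M,O_t)$, which gives (b).

Let $g(\tau)$ be the information about $M$ in a random subset of the $U_t$, each revealed independently with probability $\tau$. The last sum above equals $g'(1/2)$. Since the $U_t$ are independent, $g'$ is nondecreasing. Thus $g'(1/2)\le2g(1)\le2H(M)$.

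It follows that a separate code conveys at most $2\log2+\eta\sum_kR_k$ nats per symbol. The constraint $\sum_kR_k\le\kappa\log(1+P)$ completes the bound.

### B. Achievability

Each user sends its sign uncoded $\lceil60\log K\rceil$ times. The event that $B=1$ and exactly one user dissents is determined by $W$. It has probability at least $1/(2e)$. On this event there are $2K$ equally likely input vectors.

The difference $d$ of two such vectors has $\|d\|^2\ge4$. The variable $u=\sum_ke^{j\theta_k}d_k$ satisfies $\mathbb E|u|^4\le2\|d\|^4$. The Paley–Zygmund inequality gives $\Pr(|u|^2\ge2)\ge1/8$. The Bhattacharyya coefficient per channel use is therefore $\mathbb Ee^{-|u|^2/4}\le0.96$.

By the union bound, the receiver identifies the dissenter with error probability at most $2/K$. Fano's inequality gives $I(W;\mathbf Y)\ge(\log K-O(1))/(2e)$, which exceeds $\frac16\log K$ for large $K$. ∎

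**Remark 1.** For general $K$ and $P$, use this example on $\min\{K,\lfloor P\rfloor\}$ users of power at least $1$, and give the other users constant sources. Thus, for $\varepsilon\le10^{-4}$, the factor $\min\{K,1+P\}$ in (12) is optimal up to polylogarithmic factors, in the worst case over sources and gains.

## VI. Conclusion

Under ergodic phase fading and logarithmic loss, we have determined the worst-case cost of separation on the Gaussian MAC, up to polylogarithmic factors and a small additive loss. There is no cost in energy when bandwidth is free. There is no cost in bandwidth for independent sources. For correlated sources the cost in bandwidth is $\min\{K,1+P\}$.

**Remark 2.** Some restriction on the loss is necessary. Let the $U_k$ be independent $\mathcal{CN}(0,1)$ and let $P_k=1/K$. Suppose the receiver outputs a number $y$ and phases $\phi$ of its choice, with loss $|y-K^{-1/2}\sum_ke^{j\phi_k}U_k|^2$. Uncoded transmission with $\phi=\theta$ attains loss $1/2$ at $\kappa=1$. Given separate indices of total rate $R$, the sources remain independent, so the loss is at least $e^{-R/K}$ for every choice of $\phi$. Separation thus needs $\kappa\ge K$.

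Our proofs use fresh phases at every symbol. They do not cover the non-ergodic model of [3], or its exact conjecture for relay and interference networks. We conjecture that Theorems 2 and 3 also hold when the phases are fixed over the block and a code is judged by its worst phase vector.
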